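\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Nb}{\mathcal{N}}
\allowdisplaybreaks

\title{\LARGE Limits of the local choice of $\alpha$ for node centrality\\ in undirected asymmetric networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before a network can compute its $\alpha$-centrality, the agents must agree on a parameter $\alpha$ below the critical value $1/\rho(\W)$, where $\rho(\W)$ is the spectral radius of the influence matrix. Montijano, Oliva and Gasparri obtain one from local sums and max-consensus. We determine how far this step can be improved on loopless networks with degrees at most $\Delta\ge3$, in which the two weights of a link differ by a factor of at most $K$. We allow every agent to see $r$ hops. In addition, the network may either aggregate arbitrary deterministic anonymous reports, or use identifiers, randomness and a sublinear number of max-consensus calls. If $\Delta$ is even or $K=1$, the optimal worst-case ratio between the critical and the chosen value is exactly $\frac{K+1}{2\sqrt K}\,\frac{\Delta}{\lambda_r}$, where $\lambda_r$ is the spectral radius of the ball of radius $r$ in the $\Delta$-regular tree. In the other cases this formula is correct within a factor $\sqrt{1-\Delta^{-2}}$, and we find the exact limit for $r\to\infty$. The existing rule has ratio $\sqrt{K\Delta}$, and no such protocol improves it by a factor of four. The upper bound rests on a sharp comparison between the spectral radius of a weighted graph and those of the balls of its universal cover.
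\end{abstract}

\section{Introduction}
Katz centrality~\cite{Katz} and $\alpha$-centrality~\cite{Bonacich} rank the nodes of a network by counting walks, with a discount $\alpha$ for each step. The count is finite when $\alpha\rho(\W)<1$. If $\alpha\rho(\W)$ is small, however, long walks hardly contribute and the ranking adds little to the node degrees; the experiments in~\cite{Benzi} favor values between $0.5$ and $0.9$. A network that computes its own centrality therefore needs a value of $\alpha$ that is safe but not too conservative, although no agent knows $\rho(\W)$.

In~\cite{Grinten}, the parameter is obtained from the maximum degree of an unweighted graph. In~\cite{MOG}, Montijano, Oliva and Gasparri consider undirected networks with asymmetric weights and propose
\begin{equation}\label{eq:normrule}
\alpha<1/\sqrt{\|\W\|_1\|\W\|_\infty}.
\end{equation}
This \emph{norm rule} only needs the weights adjacent to each agent and two runs of max-consensus, and it secures the standing assumption of their estimation and consensus theorems. In~\cite{Preciado}, bounds on the spectral radius of a graph are derived by aggregating local structural data. In~\cite{Muniraju}, the spectral radius is estimated by a distributed iteration that converges asymptotically. It is natural to ask how much the norm rule would gain from a larger, but still bounded, horizon and from more elaborate aggregation.

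The closest mathematical results concern unraveled balls, that is, balls in the universal cover of a graph. In~\cite{Jiang}, Jiang shows that an unweighted graph of average degree $d\ge2$ has an unraveled ball of radius $r$ with spectral radius at least $2\sqrt{d-1}\cos\frac{\pi}{r+2}$. In~\cite{PS}, Polyanskii and Sadykov extend the method to symmetric weights and deduce an Alon--Boppana bound for graphs of constant weighted degree. Our question requires a different comparison. It must be made with $\rho(\W)$ itself, hold for irregular and asymmetric weights, and have the best constant at each finite radius. We are not aware of an earlier result of this kind.

We consider loopless networks with degrees at most $\Delta\ge3$ and $w_{ij}\le Kw_{ji}$. Let $\chi=(K+1)/(2\sqrt K)$, and let $\lambda_r$ be the spectral radius of the ball of radius $r$ in the $\Delta$-regular tree. We make three contributions: i) we prove that $\rho(\W)$ is at most $\chi\Delta/\lambda_r$ times the largest spectral radius of an unraveled ball of radius $r$, which gives a protocol with one max-consensus call; ii) we construct networks with very different spectral radii that cannot be told apart at radius $r$, either by deterministic anonymous agents with arbitrary aggregation or by labeled, randomized agents with a sublinear number of max-consensus calls; iii) we conclude that, for these protocols, the ratio $\chi\Delta/\lambda_r$ is optimal whenever $\Delta$ is even or $K=1$, and we compute the limit of the optimal ratio as $r\to\infty$ for all $\Delta$ and $K$. In particular, the worst case of the norm rule can be improved, but always by a factor smaller than four.

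Section~\ref{sec:prelim} describes the networks and the protocols. The comparison inequality is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:optimal} combines them, Section~\ref{sec:examples} gives numerical values, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge2$ agents, without loops or multiple edges, and let $\Nb_i$ be the set of neighbors of agent $i$. The influence matrix $\W=[w_{ij}]$ has $w_{ij}>0$ for $j\in\Nb_i$ and $w_{ij}=0$ otherwise. Given $\mathbf z\ge0$ and $0<\alpha<1/\rho(\W)$, the $\alpha$-centrality is
\[
\bm\rho_\alpha=(\mathbf I-\alpha\W^T)^{-1}\mathbf z .
\]

\begin{assumption}\label{ass}
For a known integer $\Delta\ge3$ and a known $K\ge1$, every agent has at most $\Delta$ neighbors, and $w_{ij}\le Kw_{ji}$ on every edge.
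\end{assumption}

For adjacent agents we write
\[
s_{ij}=\sqrt{w_{ij}w_{ji}},\qquad a_{ij}=\sqrt{w_{ij}/w_{ji}} .
\]
By Assumption~\ref{ass},
\begin{equation}\label{eq:chi}
\frac{a_{ij}+a_{ij}^{-1}}2\le\chi:=\frac{K+1}{2\sqrt K}.
\end{equation}

A walk is \emph{non-backtracking} if no step reverses the previous one. For $r\ge1$, the \emph{view} (or unraveled ball) $T_r(i)$ is the rooted tree whose nodes are the non-backtracking walks from $i$ of length at most $r$. A walk is joined to its extension by a step $u\to v$, and this edge carries the weights $w_{uv}$ and $w_{vu}$ in the corresponding directions. The view contains everything that an anonymous agent, which initially knows its adjacent weights, can learn in $r-1$ exchanges with its neighbors; the use of covers for this purpose goes back to~\cite{Angluin}.

Since $T_r(i)$ is a tree, its weight matrix is diagonally similar to the symmetric one with weights $s_{uv}$. We denote their common spectral radius by $\rho(T_r(i))$, and set
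\[
\Lambda_r=\max_{i\in\mathcal V}\rho(T_r(i)),\qquad \Lambda_\infty=\sup_r\Lambda_r .
\]
The sequence $\Lambda_r$ is nondecreasing. For an unweighted $\Delta$-regular graph it equals $\lambda_r$. We recall that $\lambda_1=\sqrt\Delta$, and that $\lambda_r$ increases strictly to $2\sqrt{\Delta-1}$.

A \emph{protocol of radius $r$} is a finite sequence of global calls. In each call, every agent submits a report that is a function of its view $T_r(i)$, of $N$, and of the earlier results. The result of the call is announced to all agents. Finally, $\alpha$ is computed from $N$ and the results. This covers procedures that interleave the calls with a total of $r-1$ exchanges between neighbors, with messages of any size. We allow two types of protocol.
\begin{itemize}
\item \emph{Anonymous.} All agents apply the same deterministic rule. The result of a call is an arbitrary function of the multiset of reports, such as a maximum, an average or the multiset itself. The number of calls is unrestricted.
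\item \emph{Labeled.} The agents have distinct identifiers in $\{1,\dots,N\}$ and independent, identically distributed random seeds. Each node of a view is marked with the identifier and the seed of the agent at which the walk ends. Reports are real numbers, the result of a call is their maximum, and there are $J=J(N)=o(N)$ calls.
\end{itemize}
The last restriction is necessary, because labeled agents can publish all of $\W$ in $O(\Delta N)$ calls.

A protocol \emph{guarantees the ratio $C$} if
\begin{equation}\label{eq:guarantee}
1/C\le\alpha\rho(\W)<1
\end{equation}
on every network, of any size, that satisfies Assumption~\ref{ass}. A labeled protocol only has to achieve this with probability at least $2/3$ for each assignment of identifiers. The \emph{optimal ratio} $C_r=C_r(\Delta,K)$ is the infimum of the ratios guaranteed by protocols of radius $r$ of either type.

\section{A Local Bound on the Spectral Radius}\label{sec:upper}
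In this section we compare $\rho(\W)$ with $\Lambda_r$. Given a test value $\mu>0$, consider the following recursion on ordered pairs of neighbors, started at $x_{ij}(0)=0$:
\begin{subequations}\label{eq:rec}
\begin{align}
X_i(k)&=\sum_{j\in\Nb_i}x_{ij}(k),\\
D_{ij}(k)&=\mu-X_i(k-1)+x_{ij}(k-1),\\
x_{ji}(k)&=s_{ij}^2/D_{ij}(k).\label{eq:recc}
\end{align}
\end{subequations}
This is the usual elimination recursion on a tree, which also gives the variances in Gaussian belief propagation~\cite{Malioutov}. We need the following standard property.

\begin{lemma}\label{lem:pivot}
We have $\mu>\Lambda_r$ if and only if $D_{ij}(k)>0$ and $X_i(k)<\mu$ for all $i$, all $j\in\Nb_i$ and $1\le k\le r$.
\end{lemma}
\begin{proof}
Let $\mathbf S$ be the symmetric matrix of a view of radius $r$. Then $\mu>\rho(\mathbf S)$ if and only if Gaussian elimination on $\mu\mathbf I-\mathbf S$ has only positive pivots. Eliminate the nodes by decreasing depth. By induction on $k$, a node at depth $r-k+1$ whose walk ends with $j\to i$ has pivot $D_{ij}(k)$, and it subtracts $x_{ji}(k)$ from the diagonal entry of its parent. The root of $T_r(i)$ has pivot $\mu-X_i(r)$. This proves sufficiency.

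Conversely, $\mu>\Lambda_r$ implies $\mu>\Lambda_k$ for $k\le r$. The claim follows by induction on $k$, since $D_{ij}(k)$ is a pivot of $T_k(j)$ and $\mu-X_i(k)$ is a pivot of $T_k(i)$.
\end{proof}

The next lemma is a version of Ostrowski's bound by row and column sums~\cite{HJ}, in which the two ends of an edge may share its weight unequally.

\begin{lemma}\label{lem:share}
Let $\phi_{ij}>0$ satisfy $\phi_{ij}\phi_{ji}=s_{ij}^2$ on every edge. Then $\rho(\W)\le\max_i\sqrt{R_iR_i'}$, where
\[
R_i=\sum_{j\in\Nb_i}\phi_{ij}a_{ij},\qquad R_i'=\sum_{j\in\Nb_i}\phi_{ij}/a_{ij}.
\]
In particular, $\rho(\W)\le\chi\max_i\sum_{j\in\Nb_i}\phi_{ij}$.
\end{lemma}
\begin{proof}
Let $\mathbf M$ have entries $m_{ij}=w_{ij}/\sqrt{R_iR_j'}$. On every edge,
\[
m_{ij}^2=\frac{\phi_{ij}a_{ij}}{R_i}\cdot\frac{\phi_{ji}/a_{ji}}{R_j'} .
\]
The first factor sums to one over $j$, and the second sums to one over $i$. The Cauchy--Schwarz inequality gives $|\mathbf u^T\mathbf M\mathbf v|\le\|\mathbf u\|_2\|\mathbf v\|_2$, so $\|\mathbf M\|_2\le1$. The first claim follows because $\W$ is similar to $\operatorname{diag}(\sqrt{R_iR_i'})\,\mathbf M$. The second follows from $\sqrt{R_iR_i'}\le(R_i+R_i')/2$ and~\eqref{eq:chi}.
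\end{proof}

We will build the shares $\phi_{ij}$ as a geometric mean over all $r$ stages of~\eqref{eq:rec}, with exponents tuned to the regular tree.

\begin{theorem}\label{thm:compare}
Under Assumption~\ref{ass}, for every $r\ge1$,
\begin{equation}\label{eq:compare}
\Lambda_r\le\rho(\W)\le\frac{\chi\Delta}{\lambda_r}\,\Lambda_r .
\end{equation}
\end{theorem}
\begin{proof}
Give each node of a view the entry of the Perron vector of $\W$ at the end of its walk. The weight matrix of the view maps this positive vector to at most $\rho(\W)$ times itself. This proves the first inequality.

For the second, we first choose the exponents. Let $f_0,\dots,f_r>0$ be the values, by depth, of the Perron vector of the ball of radius $r$ in the $\Delta$-regular tree, and put $f_{r+1}=0$. Then $\lambda_rf_0=\Delta f_1$, and
\[
\lambda_rf_h=f_{h-1}+(\Delta-1)f_{h+1},\qquad 1\le h\le r .
\]
Hence the numbers $\eta_k=f_{r-k+1}/(\lambda_rf_{r-k})$ satisfy $\eta_0=0$, $\eta_r=1/\Delta$ and
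\begin{equation}\label{eq:eta}
\eta_k\bigl(1-(\Delta-1)\eta_{k-1}\bigr)=\lambda_r^{-2},\qquad1\le k\le r .
\end{equation}
In particular, $0<(\Delta-1)\eta_k<1$ for $1\le k<r$. We can therefore define $\theta_1,\dots,\theta_r>0$ by $\sum_k\theta_k=1$ and
\begin{equation}\label{eq:theta}
\frac{\theta_k}{\theta_k+\theta_{k+1}}=(\Delta-1)\eta_k,\qquad1\le k<r .
\end{equation}

Now run~\eqref{eq:rec} with any $\mu>\Lambda_r$, and set
\[
\phi_{ij}=\prod_{k=1}^r\bigl(x_{ij}(k)D_{ij}(k)\bigr)^{\theta_k/2}.
\]
These numbers are positive by Lemma~\ref{lem:pivot}, and $\phi_{ij}\phi_{ji}=s_{ij}^2$ by~\eqref{eq:recc}. Fix an agent $i$ and let $y_k=X_i(k)/(\Delta\mu)$, so that $y_0=0$ and $0\le y_k<1/\Delta$. We have
\begin{align*}
\sum_{j\in\Nb_i}D_{ij}(k)&=|\Nb_i|\bigl(\mu-X_i(k-1)\bigr)+X_i(k-1)\\
&\le\Delta\mu\bigl(1-(\Delta-1)y_{k-1}\bigr).
\end{align*}
The $2r$ exponents in $\phi_{ij}$ add up to one, so H\"older's inequality gives
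\[
\sum_{j\in\Nb_i}\phi_{ij}\le\Delta\mu\sqrt{\Phi(\mathbf y)},
\]
where
\begin{align*}
\Phi(\mathbf y)&=\prod_{k=1}^r\bigl[y_k(1-(\Delta-1)y_{k-1})\bigr]^{\theta_k}\\
&=y_r^{\theta_r}\prod_{k=1}^{r-1}y_k^{\theta_k}\bigl(1-(\Delta-1)y_k\bigr)^{\theta_{k+1}} .
\end{align*}
In the last expression the variables are separated. For $k<r$, Eq.~\eqref{eq:theta} says that the factor containing $y_k$ attains its maximum over $[0,1/(\Delta-1)]$ at $\eta_k$. Moreover, $y_r<\eta_r$. Thus $\Phi(\mathbf y)\le\Phi(\bm\eta)=\lambda_r^{-2}$, by~\eqref{eq:eta}. Lemma~\ref{lem:share} yields $\rho(\W)\le\chi\Delta\mu/\lambda_r$, and it remains to let $\mu$ decrease to $\Lambda_r$.
\end{proof}

Theorem~\ref{thm:compare} gives an anonymous protocol of radius $r$. Each agent reports $\rho(T_r(i))$, one max-consensus call returns $\Lambda_r$, and for a fixed $\delta\in(0,1)$ all agents take
\begin{equation}\label{eq:newrule}
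\alpha=(1-\delta)\frac{\lambda_r}{\chi\Delta\Lambda_r}.
\end{equation}
This guarantees the ratio $\chi\Delta/((1-\delta)\lambda_r)$.

\section{A Lower Bound for Local Protocols}\label{sec:lower}
We now rewire a forest so that the centers of its trees form a regular graph, while no view changes.

Throughout this section, $p_c,q_c>0$ are given numbers with $1/K\le p_c/q_c\le K$, indexed by colors $c=1,\dots,\Delta$. We use bipartite graphs with \emph{even} and \emph{odd} vertices, in which the edges at a vertex have distinct colors. An edge of color $c$ has weight $p_c$ from its even to its odd end, and weight $q_c$ in the other direction. Let $P=\sum_cp_c$ and $Q=\sum_cq_c$. Let $\beta_r$ be the spectral radius of a ball of radius $r$ in the $\Delta$-regular colored tree. It depends only on the products $p_cq_c$, and not on the parity of the center.

We need a regular graph that keeps most of its spectral radius when one edge is removed, so that it can be connected to the rest of the network. With asymmetric weights this is not automatic, as a biased ring shows.

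\begin{lemma}\label{lem:core}
For every integer $L>12$ there are a finite, connected, $\Delta$-regular colored bipartite graph $H$ of girth greater than $L$ and an edge $e_0$, such that $H-e_0$ is connected and
\[
\rho(H-e_0)\ge\Bigl(1-\frac8{L-4}\Bigr)\sqrt{PQ}.
\]
\end{lemma}
\begin{proof}
A free product of finitely many finite groups is residually finite~\cite{Gruenberg}. Hence $\langle g_1,\dots,g_\Delta\mid g_c^2=1\rangle$ has a normal subgroup of finite index $n$ that contains only words of even length, and no nontrivial reduced word of length at most $L$. Let $H$ be the Cayley graph of the quotient. It is connected, bipartite, $\Delta$-regular and of girth greater than $L$. Let $e_0$ be any edge. It lies on a two-colored cycle, so $H-e_0$ is connected.

Let $\bm\Pi_{cc'}$ be the permutation matrix that moves even vertices along color $c$ and odd vertices along color $c'$. Conjugation by a diagonal matrix, equal to $1$ on even and $\sqrt{Q/P}$ on odd vertices, turns the weight matrix of $H$ into $\sqrt{PQ}\,\mathbf B$, where
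\[
\mathbf B=\sum_{c,c'}\frac{p_cq_{c'}}{PQ}\,\bm\Pi_{cc'} .
\]
We claim that every cycle of $\bm\Pi_{cc'}$ has length at most $8n/(L-4)$. For $c=c'$ the length is $2$, and $n>L$. For $c\ne c'$ it is $2n/k$, where $k$ is the index of $\langle g_cg_{c'}\rangle$ in the quotient. Take a third color $c''$. Some power $(g_cg_{c''})^l$ with $1\le l\le k$ lies in this cyclic subgroup, and so commutes with $g_cg_{c'}$. Their commutator
\[
(g_cg_{c''})^l\,g_cg_{c'}\,(g_{c''}g_c)^l\,g_{c'}g_c
\]
is a reduced word of length $4l+4$. Thus $4k+4>L$, which proves the claim.

From each $\bm\Pi_{cc'}$, delete the cycle through the even end of $e_0$. The same combination of the remaining matrices is a matrix $\mathbf B'\le\mathbf B$ that vanishes on $e_0$. Its $i$-th row and $i$-th column have the same sum, and its entries add up to at least $n(1-8/(L-4))$. We finish with a standard argument for such matrices (cf.~\cite{Eaves}). For $\sigma>\rho(\mathbf B')$, the vector $\mathbf v=(\sigma\mathbf I-\mathbf B')^{-1}\mathbf 1$ is positive and $\mathbf B'\mathbf v\le\sigma\mathbf v$. Therefore
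\[
n\sigma\ge\sum_{i,j}b_{ij}'\frac{v_j}{v_i}\ge\sum_{i,j}b'_{ij}\Bigl(1+\log\frac{v_j}{v_i}\Bigr)=\sum_{i,j}b'_{ij}.
\]
Hence $\rho(\mathbf B')\ge1-8/(L-4)$, and the lemma follows from the monotonicity of the spectral radius.
\end{proof}

Fix $r$, $H$ and $e_0$. An \emph{open block} is a forest with one tree for each vertex $o$ of $H$. This tree is a ball of radius $r$ in the colored regular tree, and its center is $o$, with the parity that $o$ has in $H$. Let $o_c$ be the neighbor of $o$ along color $c$. We call the subtree rooted at $o_c$ a \emph{branch}.

A \emph{closed block} has the same vertices. For every edge $\{o,o'\}\ne e_0$ of $H$, of color $c$, we make the replacement
\begin{equation}\label{eq:switch}
\{o,o_c\},\ \{o',o'_c\}\quad\longrightarrow\quad\{o,o'\},\ \{o_c,o'_c\},
\end{equation}
and give color $c$ to both new edges. Each new edge joins vertices of opposite parity, and every vertex keeps its set of colors. The centers now induce $H-e_0$. Switches that preserve neighborhoods are a classical tool in locality arguments; see~\cite{FSV}.

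To form a network, take $m$ blocks with vertex sets $\mathcal V_1,\dots,\mathcal V_m$ and an additional path, the \emph{backbone}. In every branch, join one vertex of depth $r$ to the backbone, with consecutive attachment points $2r+1$ edges apart and the backbone ending at the first and the last of them. These joining edges and the edges of the backbone are \emph{light}: they have weight $\varepsilon>0$ in both directions.

Let $\W^0$ be the network in which all blocks are open. For $1\le b\le m$, let $\W^b$ be the network in which only block $b$ is closed. All these networks are connected, since the ends of $e_0$ remain attached to branches. They satisfy Assumption~\ref{ass}, since $\Delta\ge3$. By continuity and Lemma~\ref{lem:core},
\begin{equation}\label{eq:gap}
\lim_{\varepsilon\to0}\rho(\W^0)=\beta_r,\qquad
\rho(\W^b)\ge\Bigl(1-\frac8{L-4}\Bigr)\sqrt{PQ}.
\end{equation}

\begin{lemma}\label{lem:views}
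For every agent $i$, the views $T_r(i)$ in $\W^0$ and $\W^b$ are isomorphic as rooted weighted trees. If $L\ge2r$, the isomorphism can be chosen to act on the ends of the walks as a permutation $\pi_i$ of the agents that fixes every agent outside $\mathcal V_b$.
\end{lemma}
\begin{proof}
Depths always refer to the open block. Call an edge of block $b$ a \emph{top edge} if both its ends have depth at most one. The two networks differ only in top edges, and the colors of the top edges at each vertex are the same in both. We map every walk that uses no top edge to itself.

After its first top edge, a walk is at depth at most one and has at most $r-1$ steps left. Each of these steps thus starts in $\mathcal V_b$ at depth at most $r-1$, where there is one edge of every color and no light edge. In both networks, the walk is therefore determined from its first top edge onward by a sequence of colors without immediate repetitions, and the same sequences occur. We match the walks with the same initial part and the same sequence. Their weights agree, since weights depend only on colors and parities, and both walks end in $\mathcal V_b$.

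A cycle without light edges lies in $H$, and a cycle with a light edge contains $2r+1$ edges of the backbone. If $L\ge2r$, both networks thus have girth greater than $2r$, so distinct walks of a view have distinct ends. The matching then defines an injective partial map on the agents, which is the identity outside $\mathcal V_b$ and sends agents of $\mathcal V_b$ into $\mathcal V_b$. It extends to the required permutation.
\end{proof}

\begin{theorem}\label{thm:lower}
If an anonymous or labeled protocol of radius $r$ guarantees the ratio $C$, then $C\ge\sqrt{PQ}/\beta_r$.
\end{theorem}
\begin{proof}
Fix a large $L$. We will choose $m$ so that, for every $\varepsilon>0$, some value of $\alpha$ satisfies~\eqref{eq:guarantee} on both $\W^0$ and one of the $\W^b$. Then $C>\rho(\W^b)/\rho(\W^0)$, and the theorem follows from~\eqref{eq:gap} by letting $\varepsilon\to0$ and then $L\to\infty$.

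For an anonymous protocol take $m=1$. By Lemma~\ref{lem:views} and induction on the calls, the reports and results are the same in $\W^0$ and $\W^1$. Hence so is $\alpha$.

For a labeled protocol let $L\ge2r$ and $m\ge2$. Assign the identifiers uniformly at random, and use the same identifiers and seeds in all the networks. Let $\mathcal Y_b$ be the set of agents within distance $r$ of $\mathcal V_b$; it is the same in $\W^0$ and $\W^b$. The sets $\mathcal Y_b$ are disjoint, and their sizes are bounded by a number $n_0$ that does not depend on $m$ or $\varepsilon$. An agent outside $\mathcal Y_b$ has the same marked view in $\W^0$ and $\W^b$, and this view contains no agent of $\mathcal V_b$.

Let $\zeta^b_1,\dots,\zeta^b_J$ be the results of the fictitious run in which only the agents outside $\mathcal Y_b$ report. We say that $i\in\mathcal Y_b$ \emph{objects} in a network if, for some $l$, the $l$-th report computed from its marked view in that network and from $\zeta_1^b,\dots,\zeta_{l-1}^b$ exceeds $\zeta_l^b$. If no agent of $\mathcal Y_b$ objects in $\W^0$ or in $\W^b$, both true runs have the results $\zeta^b_1,\dots,\zeta^b_J$.

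Suppose that an agent of $\mathcal Y_b$ objects in $\W^0$, and consider the first call at which one does. The earlier results of the true run on $\W^0$ agree with the fictitious ones, so the true maximum in this call is attained only inside $\mathcal Y_b$. In any one run this can happen for at most $J$ indices $b$. Consequently there is a $b$ with
\[
\Pr\{\text{some }i\in\mathcal Y_b\text{ objects in }\W^0\}\le J/m .
\]
Fix this $b$ and an agent $i\in\mathcal Y_b$. Permuting the identifiers and seeds by $\pi_i$ preserves their joint distribution and leaves the fictitious run unchanged. By Lemma~\ref{lem:views}, it converts the marked view of $i$ in one network into its marked view in the other. Thus $i$ objects with the same probability in $\W^b$ as in $\W^0$, and this probability is at most $J/m$.

By the union bound, the two runs return different values of $\alpha$ with probability at most $(n_0+1)J/m$. Since $N=\Theta(m)$ and $J=o(N)$, this is less than $1/3$ for large $m$. Each run violates~\eqref{eq:guarantee} with probability at most $1/3$. With positive probability, therefore, both runs succeed with the same $\alpha$.
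\end{proof}

\section{The Optimal Ratio}\label{sec:optimal}
Let $d_1=\lfloor\Delta/2\rfloor$ and $d_2=\lceil\Delta/2\rceil$. For $A,B\ge0$ define
\[
F(A,B)=\sqrt{\Bigl(A\sqrt K+\frac B{\sqrt K}\Bigr)\Bigl(\frac A{\sqrt K}+B\sqrt K\Bigr)} .
\]
This function is symmetric, nondecreasing and concave, and $F(A,B)^2=(A-B)^2+4\chi^2AB$.

Given $t_1,t_2>0$, let $d_1$ colors have $(p_c,q_c)=t_1(\sqrt K,1/\sqrt K)$, and let the other $d_2$ have $(p_c,q_c)=t_2(1/\sqrt K,\sqrt K)$. For these weights, Theorem~\ref{thm:lower} reads
\begin{equation}\label{eq:twogroups}
C_r\ge F(d_1t_1,d_2t_2)/\beta_r .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\Delta\ge3$, $K\ge1$ and $r\ge1$. If $\Delta$ is even or $K=1$, then
\[
C_r=\frac{K+1}{2\sqrt K}\cdot\frac{\Delta}{\lambda_r}.
\]
If $\Delta$ is odd, then
\[
\frac{\sqrt{1+\chi^2(\Delta^2-1)}}{\lambda_r}\le C_r\le\frac{\chi\Delta}{\lambda_r}.
\]
\end{theorem}
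\begin{proof}
The upper bound follows from~\eqref{eq:newrule} as $\delta\to0$. For the lower bound, take $t_1=t_2=1$ in~\eqref{eq:twogroups}, so that $\beta_r=\lambda_r$. The number $F(d_1,d_2)^2$ equals $\chi^2\Delta^2$ for even $\Delta$ and $1+\chi^2(\Delta^2-1)$ for odd $\Delta$. The two expressions agree when $K=1$.
\end{proof}

\begin{corollary}\label{cor:four}
Under Assumption~\ref{ass}, the supremum of $\sqrt{\|\W\|_1\|\W\|_\infty}/\rho(\W)$ is $\sqrt{K\Delta}$. For every $r$,
\[
C_r>\tfrac14\sqrt{K\Delta},
\]
and $1/4$ is the largest constant for which this holds for all $\Delta$, $K$ and $r$.
\end{corollary}
\begin{proof}
We have $\Lambda_1^2=\max_i\sum_js_{ij}^2$. Hence the $i$-th row sum and the $i$-th column sum of $\W$ are at most
\[
\sqrt K\sum_{j\in\Nb_i}s_{ij}\le\sqrt{K\Delta}\,\Lambda_1\le\sqrt{K\Delta}\,\rho(\W).
\]
For the converse, take two stars with $\Delta$ leaves and all $s_{ij}=1$. Let the weights from the center be $\sqrt K$ in one star and $1/\sqrt K$ in the other, and join a leaf of each by a light edge. Both norms are at least $\Delta\sqrt K$, while $\rho(\W)\to\sqrt\Delta$ as $\varepsilon\to0$.

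By Theorem~\ref{thm:main}, $C_r\ge\chi\sqrt{\Delta^2-1}/\lambda_r$. Since $\chi>\sqrt K/2$ and $\lambda_r<2\sqrt{\Delta-1}$, this exceeds $\sqrt{K(\Delta+1)}/4$. Finally, $\chi\Delta/(\lambda_r\sqrt{K\Delta})$ tends to $1/4$ if first $r$, and then $K$ and $\Delta$, tend to infinity.
\end{proof}

\subsection{Large radius and odd degrees}
The gap for odd $\Delta$ can be closed in the limit $r\to\infty$. Define
\begin{equation}\label{eq:cinf}
C_\infty=\max F(d_1t_1,d_2t_2),\quad t_l=\sqrt{u_l(1-U+u_l)},
\end{equation}
where the maximum is over $u_1,u_2\ge0$ with $U=d_1u_1+d_2u_2\le1$. We first record a localization estimate, which uses a sine cutoff as in~\cite{Jiang}.

\begin{lemma}\label{lem:window}
For every $r\ge1$, $\Lambda_r\ge\Lambda_\infty\cos\frac\pi{r+2}$.
\end{lemma}
\begin{proof}
Let $\mathbf S$ be the symmetric matrix of a view of any radius, $\mathbf f$ its unit Perron vector, and $h(v)$ the depth of node $v$. Put $\omega_l=\sin\frac{\pi l}{r+2}$ for $1\le l\le r+1$, and $\omega_l=0$ otherwise. For $k\in\mathbb Z$, let $\mathbf f^k$ have entries $\omega_{h(v)-k}f_v$. This vector is supported on $r+1$ consecutive levels, whose components are subtrees of views of radius $r$. Hence $(\mathbf f^k)^T\mathbf S\mathbf f^k\le\Lambda_r\|\mathbf f^k\|_2^2$. Summing over $k$ gives
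\[
\rho(\mathbf S)\sum_l\omega_l\omega_{l+1}\le\Lambda_r\sum_l\omega_l^2,
\]
and the ratio of the two sums is $\cos\frac\pi{r+2}$.
\end{proof}

\begin{theorem}\label{thm:limit}
For all $\Delta\ge3$, $K\ge1$ and $r\ge1$,
\[
C_\infty\le C_r\le C_\infty\big/\cos\tfrac\pi{r+2}.
\]
\end{theorem}
\begin{proof}
For the lower bound, take $u_1,u_2>0$ with $U<1$, and use the values $t_1,t_2$ of~\eqref{eq:cinf} in~\eqref{eq:twogroups}. Run~\eqref{eq:rec} with $\mu=1$ on the graph $H$, whose views are the colored balls. By induction on $k$, on every edge in color group $l$ we have $D_{ij}(k)\ge1-U+u_l$ and $x_{ij}(k)\le u_l$. Thus $X_i(k)\le U<1$, and Lemma~\ref{lem:pivot} gives $\beta_r<1$. Hence $C_r\ge F(d_1t_1,d_2t_2)$, and $C_r\ge C_\infty$ by continuity.

For the upper bound, it suffices to prove
\begin{equation}\label{eq:infcompare}
\rho(\W)\le C_\infty\Lambda_\infty .
\end{equation}
Indeed, Lemma~\ref{lem:window} then allows us to replace $\chi\Delta/\lambda_r$ by $C_\infty/\cos\frac\pi{r+2}$ in~\eqref{eq:compare} and~\eqref{eq:newrule}. By scaling, we only need to show that $\Lambda_\infty<1$ implies $\rho(\W)\le C_\infty$.

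Run~\eqref{eq:rec} with $\mu=1$. By Lemma~\ref{lem:pivot} and induction, $x_{ij}(k)$ is nondecreasing in $k$ and $X_i(k)<1$. The limits $x_{ij}>0$ satisfy $X_i\le1$ and $x_{ji}(1-X_i+x_{ij})=s_{ij}^2$. Hence Lemma~\ref{lem:share} applies to
\[
\phi_{ij}=\sqrt{x_{ij}(1-X_i+x_{ij})}.
\]
Fix $i$, put $U=X_i$, and add terms with $x_{ij}=\phi_{ij}=0$ until there are $\Delta$ of them. With the $\phi_{ij}$ fixed, $R_iR_i'$ is convex in each $\log a_{ij}$, so it is largest when every $a_{ij}$ equals $K^{\pm1/2}$. The terms can thus be split into two groups, of sizes $\nu\le\Delta-\nu$, such that
\[
\sqrt{R_iR_i'}\le F(A,B),
\]
where $A$ and $B$ are the sums of $\phi_{ij}$ over the groups.

Let $Y$ and $Y'$ be the corresponding sums of $x_{ij}$, and let $\psi(\nu,Y)=\sqrt{Y(\nu(1-U)+Y)}$. The Cauchy--Schwarz inequality gives $A\le\psi(\nu,Y)$ and $B\le\psi(\Delta-\nu,Y')$. Choose $\tau\in[0,1]$ with $\tau\nu+(1-\tau)(\Delta-\nu)=d_1$, and define $u_1,u_2$ by
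\[
d_1u_1=\tau Y+(1-\tau)Y',\qquad d_2u_2=(1-\tau)Y+\tau Y'.
\]
Then $d_1u_1+d_2u_2=U$. The function $\psi$ is jointly concave, being a geometric mean of linear functions, so
\begin{align*}
d_1t_1=\psi(d_1,d_1u_1)&\ge\tau A+(1-\tau)B,\\
d_2t_2=\psi(d_2,d_2u_2)&\ge(1-\tau)A+\tau B .
\end{align*}
Since $F$ is nondecreasing, concave and symmetric, we obtain $F(A,B)\le F(d_1t_1,d_2t_2)\le C_\infty$. This proves~\eqref{eq:infcompare}.
\end{proof}

\begin{remark}[Parity]
The formula $\chi\Delta/\lambda_r$ does fail for odd $\Delta$, $K>1$ and large $r$. In~\eqref{eq:cinf},
\begin{align*}
F(d_1t_1,d_2t_2)&\le\chi(d_1t_1+d_2t_2)\\
&\le\chi\sqrt{U(\Delta-(\Delta-1)U)}\le\frac{\chi\Delta}{2\sqrt{\Delta-1}}.
\end{align*}
Equality in the last two steps forces $U=\Delta/(2\Delta-2)<1$ and $u_1=u_2$. For $K>1$, equality in the first step forces $d_1t_1=d_2t_2$. These conditions are incompatible when $d_1\ne d_2$.
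\end{remark}

\begin{remark}[Message size]
The agents need not exchange whole views. For one test value $\mu$, agent $i$ can track both $x_{ij}(k)$ and $x_{ji}(k)$ if every neighbor broadcasts the single scalar $X_j(k)$ in each of $r-1$ rounds. By Lemma~\ref{lem:window}, $\Lambda_r\in[\Lambda_1,2\Lambda_1]$. After one max-consensus call for $\Lambda_1$, the agents can run $O(1/\delta)$ test values in parallel. A second call returns the largest value that fails the test of Lemma~\ref{lem:pivot}, which determines $\Lambda_r$ within a factor $1+\delta$.
\end{remark}

\begin{remark}[Network size]
The lower bounds concern a radius that is fixed while $N$ is arbitrary. In the anonymous case, $m=1$ and $L$ need not depend on $r$, so the networks have $O((\Delta-1)^r)$ agents. An anonymous protocol that achieves a fixed ratio $C<C_\infty$ on all networks with at most $N$ agents therefore needs $r\ge\log_{\Delta-1}N-O(1)$, where the constant depends on $\Delta$, $K$ and $C$. For symmetric weights and $C>1$, a logarithmic radius also suffices, because $\rho(\W)\le\|\W^r\mathbf 1\|_2^{1/r}\le N^{1/(2r)}\rho(\W)$.
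\end{remark}

\section{Numerical Examples}\label{sec:examples}
Table~\ref{tab} evaluates the formulas of Theorem~\ref{thm:main} and Corollary~\ref{cor:four}. It uses $\lambda_2^2=2\Delta-1$ and the fact that $\lambda_3$ is the largest root of $\lambda^4-(3\Delta-2)\lambda^2+\Delta(\Delta-1)$.

\begin{table}[!ht]
\centering
\caption{Worst-case ratio between $1/\rho(\W)$ and the chosen $\alpha$}
\label{tab}
\begin{tabular}{ccccccc}
\toprule
$\Delta$&$K$&Norm rule&$C_1$&$C_2$&$C_3$&$C_\infty$\\
\midrule
4&1&2.00&2.00&1.51&1.36&1.15\\
4&4&4.00&2.50&1.89&1.70&1.44\\
16&1&4.00&4.00&2.87&2.53&2.07\\
16&4&8.00&5.00&3.59&3.16&2.58\\
\bottomrule
\end{tabular}
\end{table}

For symmetric weights, the norm rule is optimal at radius one. For $K>1$, it can be improved without enlarging the radius. On the other hand, $\Delta/(2\sqrt{\Delta-1})>2$ for $\Delta\ge15$. From that degree on, no protocol of either type and of fixed radius can guarantee $1/2\le\alpha\rho(\W)<1$, even when the weights are symmetric.

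\section{Conclusions}\label{sec:concl}
We have studied how close to its critical value the parameter of $\alpha$-centrality can be chosen from bounded views and global aggregation. For the two types of protocol considered, the optimal ratio is known exactly at every radius when the degree bound is even or the weights are symmetric, and in the limit of large radius in all cases. One max-consensus call on the spectral radii of the views achieves these values, up to an arbitrarily small safety margin. The worst-case loss of order $\sqrt{K\Delta}$ in the norm rule of~\cite{MOG} is thus unavoidable for such protocols. For odd $\Delta$, $K>1$ and finite $r$, we have determined the optimal ratio only within the bounds of Theorems~\ref{thm:main} and~\ref{thm:limit}.

\begin{thebibliography}{99}

\bibitem{Katz}
L.~Katz, ``A new status index derived from sociometric analysis,'' \emph{Psychometrika}, vol.~18, no.~1, pp.~39--43, 1953.

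\bibitem{Bonacich}
P.~Bonacich and P.~Lloyd, ``Eigenvector-like measures of centrality for asymmetric relations,'' \emph{Social Networks}, vol.~23, no.~3, pp.~191--201, 2001.

\bibitem{Benzi}
M.~Benzi and C.~Klymko, ``On the limiting behavior of parameter-dependent network centrality measures,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~36, no.~2, pp.~686--706, 2015.

\bibitem{Grinten}
A.~van der Grinten, E.~Bergamini, O.~Green, D.~A. Bader, and H.~Meyerhenke, ``Scalable Katz ranking computation in large static and dynamic graphs,'' arXiv:1807.03847, 2018.

\bibitem{MOG}
E.~Montijano, G.~Oliva, and A.~Gasparri, ``Distributed estimation and control of node centrality in undirected asymmetric networks,'' arXiv:1903.09689, 2019.

\bibitem{Preciado}
V.~M. Preciado and A.~Jadbabaie, ``Moment-based spectral analysis of large-scale networks using local structural information,'' \emph{IEEE/ACM Trans. Networking}, vol.~21, no.~2, pp.~373--382, 2013.

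\bibitem{Muniraju}
G.~Muniraju, C.~Tepedelenlioglu, and A.~Spanias, ``Consensus based distributed spectral radius estimation,'' \emph{IEEE Signal Processing Letters}, vol.~27, 2020.

\bibitem{Jiang}
Z.~Jiang, ``On spectral radii of unraveled balls,'' \emph{J. Combin. Theory Ser. B}, vol.~136, pp.~72--80, 2019.

\bibitem{PS}
A.~Polyanskii and R.~Sadykov, ``Alon--Boppana-type bounds for weighted graphs,'' \emph{Electron. J. Combin.}, vol.~31, 2024.

\bibitem{Angluin}
D.~Angluin, ``Local and global properties in networks of processors,'' in \emph{ACM Symp. on Theory of Computing}, 1980, pp.~82--93.

\bibitem{Malioutov}
D.~M. Malioutov, J.~K. Johnson, and A.~S. Willsky, ``Walk-sums and belief propagation in Gaussian graphical models,'' \emph{J. Machine Learning Research}, vol.~7, pp.~2031--2064, 2006.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2013.

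\bibitem{Gruenberg}
K.~W. Gruenberg, ``Residual properties of infinite soluble groups,'' \emph{Proc. London Math. Soc.}, ser.~3, vol.~7, pp.~29--62, 1957.

\bibitem{Eaves}
B.~C. Eaves, A.~J. Hoffman, U.~G. Rothblum, and H.~Schneider, ``Line-sum-symmetric scalings of square nonnegative matrices,'' \emph{Math. Programming Study}, vol.~25, pp.~124--141, 1985.

\bibitem{FSV}
R.~Fagin, L.~J. Stockmeyer, and M.~Y. Vardi, ``On monadic NP vs. monadic co-NP,'' \emph{Information and Computation}, vol.~120, no.~1, pp.~78--92, 1995.

\end{thebibliography}
\end{document}
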